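# Outperforming a Benchmark at All Times: American Quantile Hedging and the Gap between Pure and Randomized Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximal probability of staying above a continuous benchmark throughout a finite horizon, starting from a capital above its initial value. Prices are continuous and some portfolio is always volatile, but the market may be incomplete. The problem is a *pure* sequential testing problem, for which we derive a dual representation when the super-hedging price is finite. Its two standard approximations converge to other problems. Bermudan values converge to the *randomized* testing value. In the Black–Scholes model, for benchmarks continuous in the price path, binomial values converge to an intermediate value indexed by the branching probabilities. For every strictly positive benchmark and every capital below the super-hedging price, both limits strictly exceed the true value. A modified tree converges to the true value. Finally, we solve the problem for an American put that is not initially at the money, under a monotonicity condition. The condition holds at all maturities for an explicit range of Sharpe ratios, and at short maturities for any Sharpe ratio.

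## 1. Introduction

A manager who promises to stay ahead of an index, like the seller of an American option, can be called to account on any date. Given a capital $x$ and a benchmark process $F$, we seek a non-negative wealth process $X$ that maximizes
$$\mathbb P\{X_t\ge F_t\ \text{ for all } t\le T\}.$$
For continuous $X$ and $F$, this probability is the infimum of $\mathbb P\{X_\nu\ge F_\nu\}$ over exercise times $\nu$. The problem is therefore the quantile hedging of an American claim.

With a single date, Föllmer and Leukert [13] reduced quantile hedging to hypothesis testing. Leung, Song and Yang [18] observed that the investor faces a pure testing problem, whereas convex duality solves the randomized one. They gave sufficient conditions for the two values to agree, which cover the Black–Scholes model, and a one-period binomial example in which they differ. They proposed American claims as an extension.

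The closest subsequent work is that of Bouchard, Bouveret and Chassagneux [5] and Bouveret and Chassagneux [6], who characterize the quantile hedging price for finitely many exercise dates in Markovian models. Partial hedging of American claims under loss functions is studied in [9, 19, 20]. Binomial approximations are known to converge for American option prices [1] and for their shortfall risk [7]. This leads to the question:

> **(Q)** Are pure and randomized tests equivalent for an American benchmark, and which value do the Bermudan and binomial approximations compute?

The answer is expressed through the worst funding ratio $R=1\wedge\inf_t X_t/F_t$. Let $V_q(x)$ be the maximal expectation of $R$ rounded down to a power of $q$. The endpoint $V_0$ is the pure value, with reward $I_{\{R=1\}}$. The endpoint $V_1$ is the randomized value, with reward $R$. Under Assumption 2.1 and for $x>F_0$, we obtain the following.

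| Problem | Value or limit | Result |
|---|---|---|
| American | $V_0(x)$, with a dual formula if the super-hedging price is finite | Theorem 3.1 |
| Bermudan, mesh tending to zero | $V_1(x)$ | Theorem 3.2 |
| Black–Scholes tree with limiting probabilities $p,1-p$ | $V_{\max(p,1-p)}(x)$ | Theorem 3.3 |
| The same tree, with both successors required to be funded | $V_0(x)$ | Theorem 3.3 |

The last two rows assume that the benchmark is a continuous functional of the price path.

If $F$ is strictly positive and $x$ is below the super-hedging price, then $V_0(x)<V_q(x)$ for every $q>0$ (Theorem 2.6). Neither completeness nor independent noise restores the equivalence. In Example 2.7, the true failure probability is 20%, the Cox–Ross–Rubinstein limit is 10%, and the Bermudan limit is below 1%.

The reason is that a continuous wealth process can fail only by touching the benchmark, and the wealth left at that moment is wasted. Between Bermudan dates, the investor can stake all of it at any odds. On a tree, all of it can be staked at the odds of a single step, and those odds survive in the limit.

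Theorem 3.4 solves the problem for the American put in the Black–Scholes model, when the initial price differs from the strike and condition (M) holds. The seller hedges a put that is knocked out if the stock touches the strike before a deadline. Whenever the holder misses an optimal exercise of that put, the seller uses the opportunity to bring the deadline forward.

Several tools are borrowed. Concavification by fair gambles goes back to Dubins and Savage [8], and one of our gambles is an Azéma–Yor stopping rule [2]. We embed trees in Brownian motion as in [7, 16]. The use of a monotone family of stopping problems in Section 3.4 follows El Karoui and Jeanblanc-Picqué [10]; see also [3, 11].

Section 2 introduces the testing problems and proves the gap. Section 3 treats duality, the two approximations and the put. Section 4 concludes, and the Appendix contains two estimates for the put.

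## 2. Sequential Composite Hypothesis Testing

We work on a filtered probability space satisfying the usual conditions, with $\mathcal F_0$ trivial. All prices are discounted. A *gain process* has the form $x+\int\pi\,dS$, and $\mathcal A(x)$ is the set of non-negative gain processes starting at $x$. We write $\mathcal Q$ for the equivalent local martingale measures and $\mathcal T$ for the stopping times bounded by $T$. Inequalities between processes refer to all of $[0,T]$ unless stated otherwise.

**Assumption 2.1.** The price $S$ is a continuous $\mathbb R^d$-valued semimartingale, $\mathcal Q\neq\emptyset$, and some gain process $B$ with $B_0=0$ satisfies $\langle B\rangle_t=t$. The benchmark $F$ is non-negative, continuous and adapted.

This assumption is in force throughout. In an Itô market, $B$ exists as soon as one asset has non-vanishing volatility.

We use Kramkov's super-hedging theorem [17]: if $Y\ge0$ is càdlàg and adapted, and $\mathbb E^{\mathbb Q}[Y_\nu]\le x$ for all $(\mathbb Q,\nu)\in\mathcal Q\times\mathcal T$, then $X\ge Y$ for some $X\in\mathcal A(x)$. The super-hedging price of the benchmark is
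$$U_0:=\sup_{\mathbb Q,\nu}\mathbb E^{\mathbb Q}[F_\nu]\in[0,\infty].$$

### 2.1 Pure, Randomized and Intermediate Tests

Let $\Gamma_q=\{0,1,q,q^2,\dots\}$ for $0\le q<1$, and $\Gamma_1=[0,1]$. Write $\lfloor y\rfloor_q=\max(\Gamma_q\cap[0,y])$, and define
$$R(X):=\max\{b\in[0,1]:X\ge bF\},\qquad V_q(x):=\sup_{X\in\mathcal A(x)}\mathbb E\lfloor R(X)\rfloor_q. \tag{2.1}$$
Thus $V_0$ is the maximal outperformance probability. For $x\ge F_0$, continuity gives
$$V_0(x)=\sup\big\{\mathbb P\{\tau=T\}:\ \tau\in\mathcal T,\ X\in\mathcal A(x),\ X\ge F\text{ on }[0,\tau]\big\}, \tag{2.2}$$
as one sees by taking the failure time $\tau=T\wedge\inf\{t:X_t<F_t\}$.

A *test* is an adapted, left-continuous, non-increasing process $\phi\ge0$ with $\phi_0=1$. Its *power* is $\mathbb E[\phi_T]$ and its *size* is $\sup_{\mathbb Q,\nu}\mathbb E^{\mathbb Q}[\phi_\nu F_\nu]$. We call $\phi$ a *$q$-test* if, whenever $s<t$, either $\phi_t=\phi_s$ or $\phi_t\le q\phi_s$. The $0$-tests are the pure tests, with values in $\{0,1\}$. Every test is a $1$-test.

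### 2.2 Short Gambles

Fix a grid $0=t_0<\dots<t_N=T$ and a small $\delta>0$. We call $(t_i,t_i+\delta]$, for $i<N$, the $i$th *window*. Under any $\mathbb Q\in\mathcal Q$, the process
$$1+\int_{t_i}^t(t_i+\delta-s)^{-1/2}\,dB_s,\qquad t_i\le t<t_i+\delta,$$
is a Brownian motion run for an infinite time. Given an $\mathcal F_{t_i}$-measurable $a_i\in(0,1]$, we stop it at once if $a_i=1$. Otherwise we use one of two rules.

- **(G1)** Stop on leaving $(0,1/a_i)$.
- **(G2)** This rule requires $a_i\le q<1$. Stage $j=1,2,\dots$ starts at $q^{j-1}$ and ends on hitting $q^j$ or $q^j/a_i$. Stop at the upper point, and begin the next stage at the lower point.

In (G2), every stage has the same positive conditional probability of ending at its upper point. Both rules therefore stop inside the window.

Let $C^i$ be the stopped process, set equal to $1$ before $t_i$. Then $0\le C^i\le1/a_i$. Under (G2),
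$$a_iC^i_T\in\Gamma_q,\qquad \min_tC^i_t\ge a_iC^i_T. \tag{2.3}$$
The windows are disjoint, so $C:=\prod_iC^i$ is a gain process.

We usually start from $\varepsilon\in(0,1)$ and a sequence $1=\psi_{-1}\ge\psi_0\ge\dots\ge\psi_{N-1}\ge0$, where $\psi_i$ is $\mathcal F_{t_i}$-measurable. We then take
$$a_i=\psi_i/\psi_{i-1}\ \text{ if }\psi_i\ge\varepsilon,\qquad a_i=1\ \text{ otherwise}. \tag{2.4}$$
This gives $C\le1/\varepsilon$. Under (G1), it also gives
$$I_{\{C_T>0\}}=\psi_{N-1}C_T\quad\text{on }\{\psi_{N-1}\ge\varepsilon\}. \tag{2.5}$$

**Lemma 2.2.** *If $C$ is bounded uniformly in $\delta$, then $\mathbb E[YC_T]\to\mathbb E[Y]$ as $\delta\downarrow0$, for every bounded $\mathcal F_T$-measurable $Y$.*

*Proof.* Fix $\mathbb Q\in\mathcal Q$ and put $M_t=\mathbb E^{\mathbb Q}[Y\,d\mathbb P/d\mathbb Q\mid\mathcal F_t]$. Since $C$ is a bounded $\mathbb Q$-martingale,
$$\mathbb E[Y(C_T-1)]=\sum_i\mathbb E^{\mathbb Q}\big[(C_{t_i+\delta}-C_{t_i})(M_{t_i+\delta}-M_{t_i})\big].$$
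The sum tends to zero because $M$ is right-continuous in $L^1(\mathbb Q)$. $\Box$

The wealth processes built from these gambles are understood to be stopped on reaching zero. They stay positive on the events where we evaluate them.

**Lemma 2.3.** *For every $q\in[0,1]$, the function $V_q$ is non-decreasing, concave and continuous on $(F_0,\infty)$.*

*Proof.* Monotonicity is clear. Take $x_1,x_2>F_0$, $X^j\in\mathcal A(x_j)$, $a\in(0,1)$ and $\varepsilon>0$. Use one gamble (G1) at time zero with $a_0=a$.

On $[0,\delta]$, let the wealth be $\varepsilon+aC_tx_1+(1-aC_t)x_2$. Afterwards, follow the increments of $X^1$ if $aC_T=1$, and those of $X^2$ otherwise. With probability tending to one as $\delta\downarrow0$, this wealth exceeds $F$ on $[0,\delta]$ and exceeds the selected $X^j$ afterwards. Lemma 2.2 gives
$$V_q(ax_1+(1-a)x_2+\varepsilon)\ge aV_q(x_1)+(1-a)V_q(x_2).$$
Hence $x\mapsto V_q(x+)$ is concave, and so continuous, on $(F_0,\infty)$. By monotonicity it equals $V_q$ there. $\Box$

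For a finite set of dates $\Pi\subset[0,T]$, define the Bermudan value
$$V^\Pi(x):=\sup_{X\in\mathcal A(x)}\mathbb P\{X_t\ge F_t\text{ for all }t\in\Pi\}.$$

**Lemma 2.4.** *Let $x>F_0$ and $X\in\mathcal A(x)$, and let $\phi$ be a $q$-test. Put $\beta=\mathbb E[\phi_TI_{\{X\ge\phi F\}}]$. Then*

1. *$\beta\le V_q(x)$;*
2. *$\beta\le V^\Pi(x')$ for every finite $\Pi$ and every $x'>x$.*

*Proof.* Fix $\varepsilon\in(0,1)$ and a grid, and set $\psi_i=\phi_{t_i}$. Let $G$ be the event that $X\ge\phi F$, that $\psi_{N-1}\ge\varepsilon$, and that $X$ and $F$ each oscillate by at most $\varepsilon/2$ on every cell. For a sufficiently fine grid,
$$\mathbb E[\psi_{N-1}I_G]\ge\beta-2\varepsilon.$$
On $G$, the process $X'=X+\varepsilon$ dominates $\psi_iF$ on $[t_i,t_{i+1}]$. In particular, $X'_{t_i}\ge\psi_{i-1}F_{t_i}$ for all $i\ge0$.

Choose the $a_i$ by (2.4). Start $\widetilde X$ at $x+2\varepsilon$. Set $d\widetilde X=X'_{t_i}\,dC$ in the $i$th window, and $d\widetilde X=C\,dX$ outside the windows. Then
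$$\sup_t|\widetilde X_t-\varepsilon-C_tX'_t|\le\frac1\varepsilon\sum_i\sup_{s\le\delta}|X_{t_i+s}-X_{t_i}|\longrightarrow0.$$
Thus on $G$, apart from an event whose probability vanishes with $\delta$,
$$\widetilde X>\psi_{i-1}CF\ \text{ on }[t_i,t_i+\delta],\qquad \widetilde X>\psi_iCF\ \text{ on }[t_i+\delta,t_{i+1}]. \tag{2.6}$$

Part 1 is immediate for $q\in\{0,1\}$, since $\phi_T\in\Gamma_q$. For $0<q<1$, use (G2). On $G$, (2.3) shows that
$$\gamma:=\psi_{N-1}C_T=\prod_ia_iC^i_T\in\Gamma_q,$$
and that both coefficients of $F$ in (2.6) are at least $\gamma$. Hence $\lfloor R(\widetilde X)\rfloor_q\ge\psi_{N-1}C_T$ wherever (2.6) holds on $G$. Lemma 2.2 gives $V_q(x+2\varepsilon)\ge\beta-2\varepsilon$, and Lemma 2.3 lets us send $\varepsilon$ to zero.

For part 2, use (G1). The windows miss $\Pi$ when $\delta$ is small. On $G\cap\{C_T>0\}$ we have $\psi_iC=1$ on $[t_i+\delta,t_{i+1}]$, so (2.6) gives success at every date in $\Pi$. By (2.5) and Lemma 2.2, $V^\Pi(x+2\varepsilon)\ge\beta-2\varepsilon$. $\Box$

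**Proposition 2.5.** *For $x>F_0$ and $q\in[0,1]$, $V_q(x)$ is the supremum of the powers of the $q$-tests of size at most $x$.*

*Proof.* Given $X\in\mathcal A(x)$, let $R_t$ be the ratio in (2.1) computed on $[0,t]$. Then $\phi_t=\lfloor R_t\rfloor_q$ is a $q$-test with $\phi F\le X$. Its size is at most $x$, because $X$ is a supermartingale under every $\mathbb Q$.

Conversely, let $\phi$ be a $q$-test of size at most $x$. Some $X\in\mathcal A(x)$ dominates the right-continuous version of $\phi F$. Taking left limits gives $X\ge\phi F$, and Lemma 2.4 applies. $\Box$

### 2.3 On the Gap between Pure and Randomized Tests

**Theorem 2.6.** *Let $x>F_0$.*

1. *$V_q(x)$ is non-decreasing in $q$, and $1-V_q(x)\ge(1-q)(1-V_0(x))$.*
2. *If $x<U_0$, then $V_0(x)<1$.*
3. *If $x<U_0$ and $F$ is strictly positive, then $V_0(x)<V_q(x)$ for all $q\in(0,1]$.*

*Proof.* Part 1 follows from Proposition 2.5 and the bound $\lfloor y\rfloor_q\le q$ for $y<1$.

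If success events $G_n$ have probabilities tending to one, then $x\ge\mathbb E^{\mathbb Q}[F_\nu I_{G_n}]$ for all $\mathbb Q,\nu$. Fatou's lemma gives $x\ge U_0$, which proves part 2.

For part 3, put $d=1-V_0(x)>0$ and $\kappa=\min F/\max F>0$. Choose $b>0$ with $\mathbb P\{\lfloor\kappa\rfloor_q<b\}\le d/2$. Stop any $X\in\mathcal A(x)$ at its failure time. The stopped process has $R=1$ on the original success event. On the complement, which has probability at least $d$, it has $R\ge\kappa$. Therefore $V_q(x)\ge V_0(x)+bd/2$. $\Box$

By the *Black–Scholes model* we mean $dS_t=\sigma S_t\,dB_t$, where $\sigma>0$, $B_t=W_t+\theta t$, and the filtration is generated by the $\mathbb P$-Brownian motion $W$. Its unique martingale measure $\mathbb Q$ has density process
$$Z_t=e^{-\theta B_t+\theta^2t/2}=(S_t/S_0)^{-\theta/\sigma}e^{\theta(\theta-\sigma)t/2}. \tag{2.7}$$

**Example 2.7.** In this model, $1/Z$ is the fund with constant leverage $\theta/\sigma$. Add a hurdle $u>1$ by setting $F_t=u^{t/T}/Z_t$, so that $F_0=1$ and $U_0=u$. Then
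$$1-V_q(x)=(u-x)\max\Big\{\frac{1-q}{u-1},\frac1u\Big\},\qquad 1<x<u. \tag{2.8}$$

Indeed, every pair in (2.2) satisfies $x\ge\mathbb E[u^{\tau/T}]\ge1+(u-1)\mathbb P\{\tau=T\}$. Every wealth process satisfies $x\ge\mathbb E[Z_TX_T]\ge u\,\mathbb E[R(X)]$. With Theorem 2.6(1), these prove "$\ge$" in (2.8). For the converse, apply Lemma 2.4 to $X=x/Z$ and the test equal to $q\wedge u^{-1}$ after time zero. This gives $V_q(1+)\ge q\wedge u^{-1}$. Concavity and $V_q(u)=1$ finish the proof.

For $u=1.05$ and $x=1.04$, the values of $1-V_q$ at $q=0,\frac12,1$ are $1/5$, $1/10$ and $1/105$. The example also shows that the inequality in Theorem 2.6(1) is sharp, and that the values $V_q(x)$ for $q\le1/u$ are all different.

## 3. Outperformance of an American Benchmark

### 3.1 Dual Representation of the Pure Value

By Theorem 2.6, randomizing the test changes the value. Randomizing the time $\tau$ in (2.2) does not, because the amount $F_\tau$ remains charged to the investor who gives up. Let $\mathcal H$ be the set of processes
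$$H_t=\frac{d\mathbb Q}{d\mathbb P}\,F_{t\wedge\nu},\qquad(\mathbb Q,\nu)\in\mathcal Q\times\mathcal T.$$
The following is the American counterpart of [18, Theorem 3.5].

**Theorem 3.1.** *If $U_0<\infty$ and $x>F_0$, then*
$$V_0(x)=\inf_{a\ge0,\ H\in co(\mathcal H)}\Big\{xa+\sup_{\tau\in\mathcal T}\mathbb E\big[I_{\{\tau=T\}}-aH_\tau\big]\Big\}. \tag{3.1}$$

*Proof.* Denote the right-hand side by $D$. Every pair in (2.2) has $\mathbb E[H_\tau]\le x$, so $V_0(x)\le D$.

A randomized stopping time is a jointly measurable family $\tau(v)\in\mathcal T$, $v\in[0,1]$, identified with the law of $v\mapsto\tau(\omega,v)$ for each $\omega$. By Baxter and Chacon [4], these form a compact convex set. The topology is the weakest one making $\int_0^1\mathbb E[Y_{\tau(v)}]\,dv$ continuous for every bounded measurable process $Y$ with continuous paths. The Lagrangian
$$xa+\int_0^1\mathbb E\big[I_{\{\tau(v)=T\}}-aH_{\tau(v)}\big]\,dv$$
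is finite, affine and upper semicontinuous on this set. It is also affine in $(a,aH)$, which ranges over a convex cone. The minimax theorem [12] therefore provides a randomized stopping time such that
$$\int_0^1\mathbb P\{\tau(v)=T\}\,dv\ge D,\qquad \sup_{\mathbb Q,\nu}\mathbb E^{\mathbb Q}[\bar F_\nu]\le x,\qquad\text{where }\bar F_t:=\int_0^1F_{t\wedge\tau(v)}\,dv.$$
Choose $X\in\mathcal A(x)$ with $X\ge\bar F$.

It remains to remove the randomization. Round each $\tau(v)$ up to a grid, and let $\bar F'$ be the resulting average. With $\psi_i=\mathrm{Leb}\{v:\tau(v)>t_i\}$, we have $\mathbb E[\psi_{N-1}]\ge D$ and
$$\bar F'_t-\bar F'_{t_i}=\psi_i(F_t-F_{t_i})\quad\text{on }[t_i,t_{i+1}].$$
Put $Y=X+\varepsilon-\bar F'$ and $G=\{Y\ge0,\ \psi_{N-1}\ge\varepsilon\}$. Since $\bar F'\to\bar F$ uniformly as the mesh vanishes, a fine grid gives $\mathbb E[\psi_{N-1}I_G]\ge D-2\varepsilon$.

Use (G1) with (2.4). Start $\widetilde X$ at $x+2\varepsilon$, and on $(t_i,t_{i+1}]$ set
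$$d\widetilde X=I_{\{\psi_i\ge\varepsilon\}}\Big(\frac{dX}{\psi_i}+\frac{Y_{t_i}}{\psi_{i-1}}\,dC^i\Big).$$
On $G\cap\{C_T>0\}$, each $C^i$ ends at $\psi_{i-1}/\psi_i$. Induction on $i$ then yields
$$\widetilde X_t-F_t=\varepsilon+\frac{Y_{t_i}C^i_t}{\psi_{i-1}}+\frac{Y_t-Y_{t_i}}{\psi_i},\qquad t\in[t_i,t_{i+1}].$$
After the window, this equals $\varepsilon+Y_t/\psi_i>0$. Inside the window it is at least $\varepsilon-|Y_t-Y_{t_i}|/\varepsilon$, which is positive throughout with probability tending to one. By (2.5) and Lemma 2.2, $V_0(x+2\varepsilon)\ge D-2\varepsilon$. Lemma 2.3 completes the proof. $\Box$

### 3.2 The Bermudan Limit

**Theorem 3.2.** *Let $\Pi_n$ be partitions of $[0,T]$ with mesh tending to zero. For every $x>F_0$, we have $V^{\Pi_n}(x)\ge V_1(x)$ and $V^{\Pi_n}(x)\to V_1(x)$.*

*Proof.* For $F_0<y<x$ and $X\in\mathcal A(y)$, apply Lemma 2.4(2) to the running ratio $\phi_t=R_t$. This gives $V^{\Pi_n}(x)\ge V_1(y)$. Now let $y\uparrow x$.

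For the upper bound, pass to a subsequence and choose $X^n\in\mathcal A(x)$ whose success probabilities tend to $\limsup_nV^{\Pi_n}(x)$. Let $J^n_t$ be the indicator that $X^n\ge F$ on $\Pi_n\cap[0,t]$. By a diagonal argument, we may assume that $J^n_t\to\psi_t$ weakly\* in $L^\infty$ at each dyadic multiple $t$ of $T$. The limits are adapted and non-increasing. Let $\bar\psi$ be their right-continuous extension, with $\bar\psi_T=\psi_T$.

Fix $(\mathbb Q,\nu)$. Let $\rho_n$ be the first date of $\Pi_n$ at or after $\nu$. Obtain $\nu_j$ by rounding $\nu+2^{-j}T$ up to a multiple of $2^{-j}T$ and capping it at $T$. For large $n$ we have $\rho_n\le\nu_j$. Hence, for each constant $M$,
$$x\ge\mathbb E^{\mathbb Q}[X^n_{\rho_n}]\ge\mathbb E^{\mathbb Q}\big[(F_{\rho_n}\wedge M)J^n_{\nu_j}\big]\longrightarrow\mathbb E^{\mathbb Q}\big[(F_\nu\wedge M)\psi_{\nu_j}\big].$$
Letting $j$ and then $M$ tend to infinity gives $\mathbb E^{\mathbb Q}[F_\nu\bar\psi_\nu]\le x$. Thus some $X\in\mathcal A(x)$ dominates $\bar\psi F$, and $R(X)\ge\psi_T$. We conclude that $V_1(x)\ge\mathbb E[\psi_T]=\limsup_nV^{\Pi_n}(x)$. $\Box$

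### 3.3 The Binomial Limit

Consider the Black–Scholes model with $F_t=f(t,S)$. Here $f\ge0$ is non-anticipative and jointly continuous in time and the positive price path, for the uniform norm.

Put $h=T/n$. In the $n$th tree, the stock returns are $\sigma_n\sqrt h\,\xi_k$. Under the martingale measure $\mathbb Q_n$, the $\xi_k$ are independent and take the values
$$\sqrt{(1-p_n)/p_n}\quad\text{and}\quad-\sqrt{p_n/(1-p_n)}$$
with probabilities $p_n$ and $1-p_n$. The historical measure $\mathbb P_n$ has density $L_n=\prod_k(1+\theta_n\sqrt h\,\xi_k)$. We assume that
$$(p_n,\sigma_n,\theta_n)\to(p,\sigma,\theta),\qquad 0<p<1.$$
The Cox–Ross–Rubinstein tree has $p=1/2$. The benchmark is $F^n_k=f(kh,S^n)$, where $S^n$ is the linearly interpolated price. Wealth processes are the non-negative $\mathbb Q_n$-martingales.

A node is a finite history of moves. It is *funded* if wealth is at least $F^n$ there, and *alive* if it and all its ancestors are funded. It is *regular* if it is alive and both its children are funded.

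The usual binomial value $V^n(x)$ is the maximal $\mathbb P_n$-probability that the terminal node is alive. The modified value $\widehat V^n(x)$ is the maximal probability that every non-terminal node visited is regular. In backward induction, the modification allows only positions that fund both children, and assigns the value zero if there are none.

**Theorem 3.3.** *In this setting, let $q=\max(p,1-p)$. For every $x>F_0$,*
$$V^n(x)\to V_q(x),\qquad\widehat V^n(x)\to V_0(x).$$

*Proof.* **Step 1: embedding.** Extend the $\mathbb Q$-Brownian motion $B$ beyond $T$, keeping $d\mathbb P/d\mathbb Q=1/Z_T$. Successive exit times $0=\rho_0<\dots<\rho_n$ realize the tree through $B_{\rho_k}-B_{\rho_{k-1}}=\sqrt h\,\xi_k$. Put $\rho_{n+1}=\infty$.

The increments of $\rho$ are independent, with mean $h$ and variance $O(h^2)$. Hence $\max_{k\le n}|\rho_k-kh|\to0$ in probability. Expanding logarithms gives $S^n\to S$ uniformly in probability. It also gives $L_n\to1/Z_T$ in probability, and so in $L^1(\mathbb Q)$ by Scheffé's lemma.

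Fix an integer $m\ge0$. Changing at most $m+1$ moves changes $\log S^n$ and $\log L_n$ by $O(\sqrt h)$. By continuity of $f$,
$$\Delta_n:=\sup|F^n_j(w)-F_t|\longrightarrow0\quad\text{in probability}. \tag{3.2}$$
The supremum is over paths $w$ differing from $\xi$ in at most $m+1$ moves, over $k\le n$ and $t\in[\rho_k,\rho_{k+1}]\cap[0,T]$, and over $j\in\{k,(k+1)\wedge n\}$.

Suppose that some nodes are *marked*, at most $m$ along any path, and that one child of each marked node is *selected*. The *forced path* $\omega$ takes the selected move at marked nodes and the move $\xi_{k+1}$ at other nodes. Let $\psi_k$ be the product of the $\mathbb Q_n$-probabilities of its forced moves among the first $k$ moves.

Every path $w$ that obeys the selections satisfies $\mathbb Q_n\{w\}=\psi_n(w)\,\mathbb Q\{\omega=w\}$. For any set $J$ of such paths, it follows that
$$\mathbb P_n(J)=\mathbb E^{\mathbb Q}\big[\psi_nL_n(\omega)I_{\{\omega\in J\}}\big]=\mathbb E\big[\psi_nI_{\{\omega\in J\}}\big]+o(1). \tag{3.3}$$
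For fixed $m$, the error is uniform over the markings and over $J$.

**Step 2: upper bounds.** Let $X^n$ attain $V^n(x)$. Mark each alive node that has exactly one funded child and fewer than $m$ marked ancestors, and select that child. Let $J$ consist of the successful paths whose non-terminal nodes are all regular or marked.

A successful path outside $J$ survives more than $m$ nodes with only one funded child. If $\bar q<1$ bounds both one-step $\mathbb P_n$-probabilities for large $n$, then
$$V^n(x)\le\mathbb P_n(J)+\bar q^{\,m}.$$

We construct a continuous wealth process $X$ with $X_0=x$. Suppose that the $k$th node of $\omega$ is regular, with tree wealth increment $\pi_k\sqrt h\,\xi_{k+1}$. Then set $dX=\psi_k\pi_k\,dB$ on $(\rho_k,\rho_{k+1}]$. At a marked node, do not trade. Stop trading permanently at any other node, and after $\rho_n$.

Up to the time when trading stops permanently,
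$$X_{\rho_k}\ge\psi_kX^n_k(\omega).$$
This is clearly preserved at a regular node. At a marked node, it is preserved because the martingale $X^n$ is non-negative, so that $\psi_{k+1}X^n_{k+1}(\omega)\le\psi_kX^n_k(\omega)$.

During a regular step, $X$ stays between its two possible final values. It is therefore at least $\psi_k$ times the smaller benchmark at the two children. Hence $X\in\mathcal A(x)$. Define $\phi^n=\psi_k$ on $(\rho_k,\rho_{k+1}]$ and $\phi^n_0=1$. Then
$$X+\Delta_n\ge\phi^nF\quad\text{on }\{\omega\in J\}.$$

Replacing $p_n$ by $p$ in the at most $m$ factors of $\phi^n$ produces a $q$-test $\phi$. For large $n$, it satisfies $|\phi/\phi^n-1|\le\varepsilon$. Apply Lemma 2.4(1) to $\phi$ and $(1+\varepsilon)(X+\varepsilon)$. Since $\phi^n_T\ge\psi_n$, (3.2) and (3.3) give
$$(1-\varepsilon)\limsup_n\mathbb P_n(J)\le V_q\big((1+\varepsilon)(x+\varepsilon)\big).$$
Letting $\varepsilon\downarrow0$ and $m\to\infty$ proves $\limsup V^n(x)\le V_q(x)$.

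For $\widehat V^n$, apply the same construction to its optimizer with $m=0$. Then $\mathbb P_n(J)=\widehat V^n(x)$ and $\phi^n\equiv1$, so $\limsup\widehat V^n(x)\le V_0(x)$.

**Step 3: lower bounds.** Take $y=x-4\varepsilon>F_0$ and $X\in\mathcal A(y)$. By the standard approximation of Brownian integrals, there is a step integrand $\pi$ such that
$$\mathbb P\Big\{\sup_t\Big|y+\int_0^t\pi\,dB-X_t\Big|>\varepsilon\Big\}<\varepsilon.$$
Its steps occur at deterministic times, and its values are bounded continuous functions of finitely many past values of $B$. Let $\pi^n_k$ be the same rule evaluated at time $kh$ on the interpolated walk $\sqrt h\sum_jw_j$ of a tree path $w$.

Start from $Y_0=x$ and $\psi_0=1$, and proceed as follows.

- (a) If $Y_k\ge\psi_kF^n_k+\varepsilon$, set $Y_{k+1}=Y_k+\pi^n_k\sqrt h\,w_{k+1}$ and keep $\psi$ unchanged.
- (b) Otherwise, if there are fewer than $m$ marked ancestors, mark the node and select a child of probability $q_n=\max(p_n,1-p_n)$. At that child, set $Y_{k+1}=Y_k$ and $\psi_{k+1}=q_n\psi_k$. At the other child, set $Y=0$ permanently.
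- (c) In the remaining case, freeze $Y$ and $\psi$ permanently.

For large $n$, the process $Y/\psi$ is a non-negative $\mathbb Q_n$-martingale starting at $x$.

Along the forced path, up to and including the first occurrence of (c), $Y_k-x-\int_0^{kh}\pi\,dB$ tends to zero uniformly in probability. So does $F^n_k-F_{kh}$. Consider the event that $\lfloor R(X)\rfloor_q=q^j$ for some $j\le m$. On this event, outside a set of probability at most $\varepsilon+o(1)$, we have up to that time
$$Y_k\ge X_{kh}+2\varepsilon\ge q_n^jF^n_k+\varepsilon.$$
Once $j$ nodes have been marked, rule (a) therefore always applies. Hence (c) never occurs, and $\psi_n\ge q_n^j$.

On the same event, the surplus $Y_k-\psi_kF^n_k$ is at least $\varepsilon$ at the root and at every unmarked non-terminal node. Its largest one-step decrease tends to zero in probability, and at most $m$ nodes are marked. Outside a further set of vanishing probability, the forced path is thus successful. By (3.3),
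$$\liminf_nV^n(x)\ge\mathbb E\lfloor R(X)\rfloor_q-q^m-\varepsilon.$$
Take the supremum over $X$, let $m\to\infty$, and use Lemma 2.3 as $\varepsilon\downarrow0$.

For $\widehat V^n$, take $m=0$ and work on $\{R(X)=1\}$. The surplus is then at least $\varepsilon$ at every non-terminal node visited. By (3.2) and the boundedness of $\pi$, both children are funded, outside a set of vanishing probability. This gives $\liminf\widehat V^n(x)\ge V_0(x)$. $\Box$

### 3.4 The American Put

We remain in the Black–Scholes model and introduce an interest rate $r\ge0$. In discounted units, the put with strike $K$ is $F_t=(Ke^{-rt}-S_t)^+$. Let $U$ be its $\mathbb Q$-Snell envelope, and let
$$\ell:=\inf\{t\le T:S_t=Ke^{-rt}\}$$
be the first time the stock touches the strike, with $\inf\emptyset=\infty$.

Write $\Lambda(u)$ for the price of the at-the-money American put with maturity $u$. When the stock is at the strike at time $t$, we have $U_t=c(t)$ and, by (2.7), $Z_tU_t=g(t)$, where
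$$c(t)=e^{-rt}\Lambda(T-t),\qquad g(t)=(S_0/K)^{\theta/\sigma}e^{\lambda t}\Lambda(T-t),\qquad\lambda=(\theta-\sigma)\Big(\frac\theta2+\frac r\sigma\Big).$$
The function $g$ is continuous, and positive on $[0,T)$. We assume that
$$g\text{ is non-increasing on }[0,T]. \tag{M}$$
Since $\Lambda$ is non-decreasing, (M) holds for every $T$ if $-2r/\sigma\le\theta\le\sigma$. Appendix A.2 shows that it holds for any $\theta$ when $T$ is small enough.

For a *deadline* $s\in[0,T]$, let $F^s$ equal $F$, except that it is set to zero from time $\ell$ onward if $\ell<s$. This knock-out payoff is continuous because $F_\ell=0$. Let $U^s$ be its Snell envelope, and put
$$\nu_s:=\ell\wedge\inf\{t:U^s_t=F^s_t\},\qquad\eta:=\inf\{s\in[0,T]\text{ rational}:\nu_s<\ell\}.$$
Both $U^s$ and $\nu_s$ are non-increasing in $s$. Thus $\eta$ is the infimum of the deadlines whose knock-out puts should have been exercised before the touch.

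For a bounded continuous payoff, the Snell envelope is a martingale until it first meets the payoff [15, Appendix D]. Hence $U^s$ is a $\mathbb Q$-martingale on $[0,\nu_s]$, with
$$U^s_{\nu_s}=F_{\nu_s}I_{\{\nu_s<\ell\}}+c(\ell)I_{\{\nu_s=\ell\ge s\}}. \tag{3.4}$$

**Theorem 3.4.** *Assume (M), $S_0\ne K$ and $F_0<x<U_0$. There is a deadline $s_*\in(0,T)$ with $U^{s_*}_0=x$. Put $\zeta=s_*\wedge\eta$.*

1. *The maximal success probability is*
$$V_0(x)=\mathbb P\{\ell\ge\zeta\}.$$
*It is attained by super-hedging $F_{\cdot\wedge\tau^*}$, where $\tau^*=\ell$ on $\{\ell<\zeta\}$ and $\tau^*=T$ otherwise.*
2. *If in addition $S_0<K$ and $\theta\ge0$, then $V_0(x)<V_q(x)$ for every $q\in(0,1]$.*

We first bound the saving that can be made by giving up. Call a pair $(X,\tau)$ in (2.2) *reduced* if the stock is at the strike at time $\tau$ whenever $\tau<T$.

**Lemma 3.5.** *The supremum in (2.2) may be restricted to reduced pairs. Under (M), every reduced pair and every stopping time $\rho\le\tau$ satisfy*
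$$Z_\rho(U_\rho-X_\rho)\le g(\rho)\,\mathbb P\{\tau<T\mid\mathcal F_\rho\}. \tag{3.5}$$

*Proof.* After $\tau$, short one share if the put is in the money, and hold cash otherwise. Keep this position until the next touch of the strike or until $T$, and then stop trading. Wealth still dominates $F$ during this period. So $\tau$ can be postponed to its end at no cost.

Now let $\nu=\inf\{t\ge\rho:U_t=F_t\}$. For a reduced pair,
$$X_\rho\ge\mathbb E^{\mathbb Q}[F_{\nu\wedge\tau}\mid\mathcal F_\rho]=U_\rho-\mathbb E^{\mathbb Q}[c(\tau)I_{\{\tau<\nu\}}\mid\mathcal F_\rho].$$
Bayes' formula and $g(\tau)\le g(\rho)$ give (3.5). $\Box$

*Proof of Theorem 3.4.* The law of $\ell$ has no atoms in $[0,T]$, so $s\mapsto U^s_0$ is continuous. It equals $U_0$ at $s=0$. It equals $F_0$ at $s=T$, since $F$ is a $\mathbb Q$-supermartingale up to $\ell\wedge T$. Hence $s_*$ exists. Appendix A.1 proves that
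$$\mathbb P\{\ell=\zeta\}=0. \tag{3.6}$$

**Step 1: feasibility.** Take nested grids $s_*=s_0>s_1>\dots>s_N=0$ whose points below $s_*$ are rational and exhaust the rationals in $[0,s_*)$. Put
$$\zeta_N=s_*\wedge\min\{s_j:\nu_{s_j}<\ell\},$$
so that $\zeta_N\downarrow\zeta$.

Begin by super-hedging $F^{s_*}$ with capital $x$. At each time $\nu_{s_j}<\ell$, wealth is at least $F_{\nu_{s_j}}=U^{s_j}_{\nu_{s_j}}$. We can therefore switch to super-hedging $F^{s_j}$.

The resulting wealth dominates $F$ up to $\tau_N$, where $\tau_N=\ell$ on $\{\ell<\zeta_N\}$ and $\tau_N=T$ otherwise. Thus $\mathbb E^{\mathbb Q}[F_{\nu\wedge\tau_N}]\le x$ for all $\nu\in\mathcal T$. By (3.6), $\tau_N=\tau^*$ eventually, almost surely. Hence $F_{\cdot\wedge\tau^*}$ can be super-hedged from $x$.

**Step 2: the budget is exhausted at each $\nu_s$.** We have $x=\mathbb E^{\mathbb Q}[U^{s_0}_{\nu_{s_0}}]$. On $\{\nu_{s_{j-1}}<\ell\}$,
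$$F_{\nu_{s_{j-1}}}\le U^{s_j}_{\nu_{s_{j-1}}}=\mathbb E^{\mathbb Q}\big[U^{s_j}_{\nu_{s_j}}\mid\mathcal F_{\nu_{s_{j-1}}}\big].$$
Iterate this inequality using (3.4). On $\{\nu_{s_0}=\ell\}$ we have $\zeta=s_0$. On $\{\nu_{s_{j-1}}<\ell=\nu_{s_j}\}$ we have $s_{j-1}\ge\zeta$, so $s_j$ is at least $\zeta$ minus the mesh. Letting the mesh vanish, we obtain for every rational $s\in[0,s_*)$
$$x\le\mathbb E^{\mathbb Q}\big[F_{\nu_s}I_{\{\nu_s<\ell\}}+c(\ell)\chi^*I_{\{\nu_s=\ell\}}\big],\qquad\chi^*:=I_{\{\ell\ge\zeta\}}. \tag{3.7}$$

**Step 3: optimality.** Let $(X,\tau)$ be a reduced pair, so that $\tau\ge\ell\wedge T$. On $\{\ell<T\}$, put $\chi=1\wedge(X_\ell/c(\ell))$. By (3.5),
$$\mathbb P\{\tau=T\mid\mathcal F_{\ell\wedge T}\}\le\chi\quad\text{on }\{\ell<T\}. \tag{3.8}$$
We also have $x\ge\mathbb E^{\mathbb Q}[X_{\nu_s}]$ and $X_{\nu_s}\ge F_{\nu_s}$. Comparing with (3.7) and changing measure gives
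$$\mathbb E\big[g(\ell)(\chi-\chi^*);\ \nu_s=\ell<T\big]\le0.$$
Letting rationals decrease strictly to an arbitrary $s\in[0,s_*)$ yields
$$\mathbb E\big[g(\ell)(\chi-\chi^*);\ s<\zeta,\ \ell<T\big]\le0.$$
Integrate over $[0,s_*)$ against the positive measure $d(1/g)$, with an added atom of mass $1/g(0)$ at zero. The result is
$$\mathbb E\big[w(\chi-\chi^*);\ \ell<T\big]\le0,\qquad w:=I_{\{\zeta>0\}}\,g(\ell)/g(\zeta).$$

If $\ell\ge\zeta$, then $w\le1$ and $\chi-\chi^*\le0$. If $\ell<\zeta$, then $w\ge1$ and $\chi-\chi^*\ge0$. In both cases $\chi-\chi^*\le w(\chi-\chi^*)$. Therefore
$$\mathbb E[\chi-\chi^*;\ \ell<T]\le0. \tag{3.9}$$
Together with (3.8), this gives $\mathbb P\{\tau=T\}\le\mathbb P\{\ell\ge\zeta\}$ and proves part 1.

**Step 4: the gap.** By monotonicity in $q$, it suffices to treat $0<q<1$. Let $X$ be the optimal wealth. For the pair $(X,\tau^*)$, (3.8) and (3.9) force $\chi=\chi^*$. So $X_\ell=0$ on $\{\ell<\zeta\}$, an event of positive probability by Theorem 2.6(2). With $\rho=\ell\wedge T\wedge\inf\{t:X_t\le qU_t\}$, the event $G=\{\rho<\ell\wedge T\}$ therefore has positive probability.

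On $G$, the put is in the money at time $\rho$. Its price is strictly decreasing in the stock price, and $\theta\ge0$, so $Z_\rho U_\rho>g(\rho)$. By (3.5),
$$\mathbb P\{\tau^*=T\mid\mathcal F_\rho\}<X_\rho/U_\rho\quad\text{on }G.$$
On $G$, switch at time $\rho$ to super-hedging $X_\rho/U_\rho$ puts. Let $\phi$ fall from $1$ to $X_\rho/U_\rho\le q$ just after $\rho$. Off $G$, keep $X$ and set $\phi\equiv1$. Lemma 2.4(1) gives
$$V_q(x)\ge\mathbb E[X_\rho/U_\rho;\ G]+\mathbb P(\{\tau^*=T\}\setminus G)>V_0(x).\qquad\Box$$

At zero interest, the deadline never moves before the touch.

**Corollary 3.6.** *Under the assumptions of Theorem 3.4, let $r=0$. Then*
$$V_0(x)=\mathbb P\{\ell\ge s_*\},\qquad x=F_0+K\int_{s_*}^T\Big(2\Phi\big(\tfrac\sigma2\sqrt{T-t}\big)-1\Big)\,\mathbb Q\{\ell\in dt\},$$
*where $\Phi$ is the standard normal distribution function. The same formulas hold for the call with strike $K$, with $F_0$ its intrinsic value.*

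*Proof.* The payoff $F^s$ is now a $\mathbb Q$-submartingale. For $s<T$ and $t<\ell\wedge T$,
$$U^s_t=F_t+\mathbb E^{\mathbb Q}\big[c(\ell)I_{\{s\le\ell<T\}}\mid\mathcal F_t\big]>F_t.$$
Hence $\zeta=s_*$ on $\{\ell<T\}$, and $c$ is given by the Black–Scholes formula. Adding the gain process $S-K$ to both wealth and benchmark in (2.2), and stopping the wealth at $\tau$, turns the put problem into the call problem. $\Box$

## 4. Conclusions and Extensions

Under Assumption 2.1, pure and randomized tests are never equivalent for a strictly positive American benchmark when $F_0<x<U_0$. Refining the exercise dates computes the randomized value. In the Black–Scholes setting of Section 3.3, refining a binomial tree computes the value $V_q$ indexed by its branching probabilities. The symmetric tree can understate the failure probability by a factor of two in the limit, and by no more. Requiring both successors to be funded removes this error.

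Several questions remain. We have not obtained convergence rates, nor a general criterion for the supremum defining $V_0$ to be attained. Without (M), Theorem 3.1 still gives the value for the put, but we have not identified its optimal success event. For incomplete trees, a single step offers more than two outcomes, and we do not know whether one parameter still describes the limit.

## Appendix

### A.1 Proof of (3.6)

Since $\ell$ has no atom at $s_*$, it suffices to show that $\mathbb P\{\ell=\eta<T\}=0$.

If $S_0>K$, then $U^s_t>0=F_t$ for $s<T$ and $t<\ell\wedge T$. So $\eta\ge T$ on $\{\ell<T\}$, and the claim follows.

Let $S_0<K$. There is a constant $k>0$ such that, for rational $s<T$ and all $t<\ell\wedge s$,
$$U^s_t\ge c(s)\,\mathbb Q\{\ell>s\mid\mathcal F_t\}\ge k\,c(s)\min\Big\{1,\frac{F_t}{\sqrt{s-t}}\Big\}. \tag{A.1}$$
The first inequality holds because $U^s_s=U_s\ge c(s)$ on $\{\ell>s\}$. For the second, a Brownian motion with drift $\mu$ first reaches a level $d>0$ with density
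$$d\,(2\pi u^3)^{-1/2}e^{-(d-\mu u)^2/(2u)}.$$
Integrate this over $u\in[s-t,2(s-t)]$ when $d\le\sqrt{s-t}$, and use monotonicity in $d$ otherwise. In our case $d=\sigma^{-1}\log(Ke^{-rt}/S_t)\ge F_t/(\sigma K)$.

On $\{\ell<T\}$, choose a rational $s\in(\ell,T)$ with $k\,c(s)>\sqrt{s-\ell}$. As $t\uparrow\ell$, the positive quantity $F_t$ tends to zero. By (A.1), there is a rational $t'<\ell$ such that $U^s>F$ on $[t',\ell)$. The same holds for every smaller deadline.

If $\eta=\ell$, it follows that
$$\ell=\inf\{s'\text{ rational}:\nu_{s'}<t'\}.$$
For fixed $t'$, the right-hand side is $\mathcal F_{t'}$-measurable. On $\{t'<\ell\}$, the conditional law of $\ell$ given $\mathcal F_{t'}$ has no atoms in $[0,T]$. A union over rational $t'$ completes the proof. $\Box$

### A.2 Condition (M) for Short Maturities

By Brownian scaling,
$$\Lambda(v^2)=K\sup_{\nu\le1}\mathbb E^{\mathbb Q}\big[(e^{-rv^2\nu}-e^y)^+\big],\qquad y=\sigma vB_\nu-\tfrac12\sigma^2v^2\nu.$$
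Fix $v>0$, an optimal $\nu$, and the event on which its payoff is positive. On this event $y\le0$, and
$$v\,\partial_v\big(e^{-rv^2\nu}-e^y\big)\ge-2rv^2-ye^y\ge\big(e^{-rv^2\nu}-e^y\big)-2rv^2-y^2.$$
Keeping the stopping time and the event fixed gives a lower bound for $\Lambda$ at nearby values of $v$, with equality at $v$. Since $\mathbb E^{\mathbb Q}[y^2]=O(v^2)$, the lower right Dini derivative satisfies
$$2u\,D_+\Lambda(u)\ge\Lambda(u)-O(u).$$
The European price shows that $\Lambda(u)$ is at least a constant multiple of $\sqrt u$ for small $u$. Hence $D_+\log\Lambda(u)\ge1/(4u)$ near zero. For small $T$, this exceeds $\lambda$ on $(0,T]$, which proves (M). $\Box$

## References

1. K. Amin and A. Khanna, Convergence of American option values from discrete- to continuous-time financial models, *Math. Finance* 4 (1994).
2. J. Azéma and M. Yor, Une solution simple au problème de Skorokhod, *Séminaire de Probabilités XIII* (1979).
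3. P. Bank and N. El Karoui, A stochastic representation theorem with applications to optimization and obstacle problems, *Ann. Probab.* 32 (2004).
4. J. R. Baxter and R. V. Chacon, Compactness of stopping times, *Z. Wahrsch. Verw. Gebiete* 40 (1977).
5. B. Bouchard, G. Bouveret and J.-F. Chassagneux, A backward dual representation for the quantile hedging of Bermudan options, *SIAM J. Financial Math.* 7 (2016).
6. G. Bouveret and J.-F. Chassagneux, A comparison principle for PDEs arising in approximate hedging problems: application to Bermudan options, arXiv:1512.09189.
7. Y. Dolinsky and Y. Kifer, Binomial approximations of shortfall risk for game options, *Ann. Appl. Probab.* 18 (2008).
8. L. E. Dubins and L. J. Savage, *How to Gamble If You Must*, McGraw-Hill, 1965.
9. R. Dumitrescu, R. Elie, W. Sabbagh and C. Zhou, A new Mertens decomposition of $\mathscr Y^{g,\xi}$-submartingale systems. Application to BSDEs with weak constraints at stopping times, *Stochastic Process. Appl.* 164 (2023).
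10. N. El Karoui and M. Jeanblanc-Picqué, Optimization of consumption with labor income, *Finance Stoch.* 2 (1998).
11. N. El Karoui, M. Jeanblanc and V. Lacoste, Optimal portfolio management with American capital guarantee, *J. Econom. Dynam. Control* 29 (2005).
12. K. Fan, Minimax theorems, *Proc. Natl. Acad. Sci. USA* 39 (1953).
13. H. Föllmer and P. Leukert, Quantile hedging, *Finance Stoch.* 3 (1999).
14. J. C. Cox, S. A. Ross and M. Rubinstein, Option pricing: a simplified approach, *J. Financial Econ.* 7 (1979).
15. I. Karatzas and S. E. Shreve, *Methods of Mathematical Finance*, Springer, 1998.
16. Y. Kifer, Error estimates for binomial approximations of game options, *Ann. Appl. Probab.* 16 (2006).
17. D. O. Kramkov, Optional decomposition of supermartingales and hedging contingent claims in incomplete security markets, *Probab. Theory Related Fields* 105 (1996).
18. T. Leung, Q. Song and J. Yang, Outperformance portfolio optimization via the equivalence of pure and randomized hypothesis testing, *Finance Stoch.* 17 (2013); arXiv:1109.5316.
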